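\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rel}{\mathcal{S}}
\newcommand{\dB}{d_{\mathrm{B}}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\trace}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}

\begin{document}

\title{Nearly Optimal Polynomial-Time Risk Bounds\\ for Kernel Switching Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known risk bounds for switching regression depend only mildly on the number $C$ of components, but minimizing them is NP-hard. This paper nearly determines the dependence on $C$ for learners that run in polynomial time. We construct a convex surrogate loss whose minimizer over $n$ examples yields $C$ functions with risk $O\big((L^*+n^{-1}\log^3 n)^{3/(2C+1)}\big)$, where $L^*$ is the best risk of $C$ norm-bounded kernel components. The constant is absolute, the inputs and the switching mechanism are arbitrary, and the running time is a fixed polynomial in $n$. Conversely, the exponent cannot exceed $3/(2C)$ under any $\ell_p$ regularization. This is unconditional for statistical query learners, and holds for all polynomial-time learners if sparse Gaussian pancakes are hard to detect. Under that hypothesis, reaching risk $\epsilon$ efficiently on almost noiseless data takes between $\epsilon^{-2C/3}$ and $\epsilon^{-(2C+1)/3}$ examples, up to lower-order factors, against $\epsilon^{-1}$ with unlimited computation.
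\end{abstract}

\section{INTRODUCTION}

This paper is concerned with switching regression, in which $C$ functions are learned so that, for each input--output pair, at least one of them predicts the output well. For components in a reproducing kernel Hilbert space (RKHS), \citet{Lauer19} obtained uniform risk bounds of order $\alpha(C,p)/\sqrt n$ when the component norms are constrained in $\ell_p$. The factor $\alpha(C,p)$ is at most linear in $C$, and is bounded for $p<1$. That work settles for uniform bounds on the grounds that the empirical risk minimizer is out of reach \citep{Yi14,Lauer16} and that no adequate convex surrogate is available. Such bounds certify a good model once it has been found. They leave open what risk an efficient algorithm can guarantee, and how it depends on $C$.

We show that for efficient algorithms $C$ moves from the constant to the exponent, and we locate this exponent between $3/(2C+1)$ and $3/(2C)$. The table gives the number of examples needed to reach risk $\epsilon$ on almost noiseless data, for fixed $C$ and up to factors $\epsilon^{o(1)}$.
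\begin{center}
\begin{tabular}{ll}
\hline
Empirical risk minimization (NP-hard) & $\epsilon^{-1}$\\
Algebraic method with kernel least squares & $\epsilon^{-C}$\\
Convex surrogate (Theorem~\ref{thm:main}) & $\epsilon^{-(2C+1)/3}$\\
Lower bound for efficient learners (Theorem~\ref{thm:lower}) & $\epsilon^{-2C/3}$\\
\hline
\end{tabular}
\end{center}
The last two lines differ by $\epsilon^{-1/3}$ for every $C$. The lower bound holds for all $p$, so that for $C\geq4$ no $\ell_p$ regularization makes the rate $1/\sqrt n$ efficiently attainable. It is unconditional in the statistical query model and rests on an average-case hypothesis for general algorithms. Our learner is improper: it returns exactly $C$ efficiently computable functions, which need not lie in the RKHS. The lower bound allows this, and even allows any fixed number of functions.

The closest earlier work on this loss without a generative model is that of \citet{Ghosh22} and \citet{Ghosh24}. Their algorithms need separated components and an initial point near the optimum, or else time exponential in the dimension. Global guarantees are known under assumptions on the inputs: a convex program for two components \citep{Chen14}, and increasingly fast algorithms for mixtures with Gaussian inputs \citep{Chen20,DK20,MLR26}. Computational gaps are known for sparse two-component mixtures \citep{Brennan20,Arpino23}.

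Without such assumptions, the natural baseline is the algebraic method of \citet{Vidal03}, which fits the coefficients of the polynomial $\prod_k(y-f_k(x))$ and predicts with its roots. For norm-constrained kernel least squares, the bounds of \citet{Srebro10} make the mean square of the fitted polynomial $\tilde O(L^*+1/n)$. A monic polynomial of degree $C$ with value $t$ at $y$ has a root within $|t|^{1/C}$ of $y$, so this gives the exponent $1/C$.

Technically, we replace this polynomial by a moment matrix in the sense of \citet{Lasserre01}, and measure its error in the Bures distance. Moment relaxations were applied to switched systems by \citet{Ozay15}, our matrix-valued kernel model is of the type studied by \citet{Muzellec21}, and learning over a semidefinite relaxation follows works such as \citet{Barak16}. Section~\ref{sec:general} defines the surrogate and shows that it generalizes at the rate $1/n$. The main new step, in Sect.~\ref{sec:calibration}, shows that the surrogate locates the output to within about $s^{3/2}$ where the algebraic method locates it to within $s$. Section~\ref{sec:upper} derives the risk bounds, and Sect.~\ref{sec:lower} shows that the power $3/2$ is the limit for efficient learners.

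{\em Notation.} Let $[C]=\{1,\dots,C\}$ and $m=2^C$. Matrices are in bold, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the Hilbert norm of a vector or the operator norm of a linear map. The letter $c$ denotes absolute constants that may change between occurrences. We write $u\lesssim v$ for $u\leq c^Cv$. Running times count arithmetic operations and kernel evaluations, and the rounding of real data is disregarded.

\section{GENERAL APPROACH}
\label{sec:general}

Let $C\geq2$ and let $\H$ be a separable RKHS on $\X$ whose kernel satisfies $K(x,x)\leq1$. We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\X\times[-1,1]$ with an arbitrary distribution. For any finite collection $f=(f_k)$ of real functions on $\X$, the loss and the risk are
$$
\ell(f,x,y)=\min_k\,(y-f_k(x))^2,\qquad L(f)=\E\,\ell(f,X,Y).
$$
Given $p\in(0,\infty]$ and $\Lambda\in(0,1]$, we compete with
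$$
L^*=\inf_{f\in\F}L(f),\qquad \F=\left\{f\in\H^C:\big\|(\|f_1\|,\dots,\|f_C\|)\big\|_p\leq\Lambda\right\}.
$$
Other bounds on $K$, $Y$ and $\Lambda$ reduce to these by scaling. We do not clip the components; the loss agrees on $\F$ with the clipped one of \citet{Lauer19} when $|Y|$ and $\Lambda$ are at most $1/2$.

For $a\in\R^C$ and $S\subseteq[C]$, let $a_S=\prod_{k\in S}a_k$ and $\nu(a)=(a_S)_{S\subseteq[C]}\in\R^m$. We identify a multilinear polynomial in $a$ with its vector of coefficients in $\R^m$. The polynomial
$$
P_y(a)=\prod_{k=1}^C(y-a_k)
$$
is permutation-invariant and vanishes exactly when some $a_k$ equals $y$.

\begin{definition}[Moment matrices]
An $m\times m$ matrix $\g N\succeq0$ is a {\em moment matrix} if there is a linear functional $\lambda$ on polynomials such that $\lambda(1)=1$ and $U^\top\g NV=\lambda(UV)$ for all multilinear $U,V$. The set of moment matrices with $\g NP_y=0$ is denoted by $\M_y$.
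\end{definition}

The set $\M_y$ is closed and convex, and contains $\nu(a)\nu(a)^\top$ whenever $P_y(a)=0$.

\begin{definition}[Surrogate loss]
The {\em Bures distance} between positive semidefinite matrices is
$$
\dB(\g M,\g N)=\min\left\{\|\g A-\g B\|_F:\g A^\top\g A=\g M,\ \g B^\top\g B=\g N\right\}.
$$
The {\em surrogate loss} of $\g M\succeq0$ at $y$ is $\psi(\g M,y)^2$, where $\psi(\g M,y)=\min_{\g N\in\M_y}\dB(\g M,\g N)$.
\end{definition}

We use the following standard facts \citep{Bhatia19}. The function $\dB$ is a metric. The factors may have any number of rows, and the minimum is attained with $\g A=\g M^{1/2}$. Its square equals $\trace\g M+\trace\g N-2\trace(\g M^{1/2}\g N\g M^{1/2})^{1/2}$. It is also jointly convex after squaring, as one sees by stacking factors.

\begin{definition}[Relaxed class]
Let $\Phi(x):\R^m\to\bigoplus_{S\subseteq[C]}\H^{\otimes|S|}$ be the linear map that sends the basis vector indexed by $S$ to $K(x,\cdot)^{\otimes|S|}$ in the summand indexed by $S$. The {\em relaxed class} $\Rel$ consists of the operators $\rho\succeq0$ on this direct sum with $\trace\rho\leq m$. The prediction of $\rho$ at $x$ is the matrix $\g M_\rho(x)=\Phi(x)^*\rho\,\Phi(x)$.
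\end{definition}

Since $\|\Phi(x)\|\leq1$, we have $\trace\g M_\rho(x)\leq m$. The surrogate risk and its empirical version are
$$
\Psi(\rho)=\E\,\psi(\g M_\rho(X),Y)^2,\qquad\hat\Psi_n(\rho)=\frac1n\sum_{i=1}^n\psi(\g M_\rho(X_i),Y_i)^2 .
$$

\begin{lemma}\label{lem:basic}
Let $y,y'\in[-1,1]$ with $|y-y'|\leq1$, and let $\g M\succeq0$ with $\trace\g M\leq m$.
\begin{itemize}
\item[(a)] $\psi(\cdot,y)$ is $1$-Lipschitz for $\dB$, its square is convex, and $\psi(\g M,y)\leq2\sqrt m$.
\item[(b)] $\psi(\g M,y')\leq\psi(\g M,y)+3m^{3/2}|y-y'|$.
\item[(c)] For each $f\in\F$ there is $\rho_f\in\Rel$ with $\psi(\g M_{\rho_f}(x),y)^2\leq m\,\ell(f,x,y)$ on $\X\times[-1,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first two claims hold because $\dB$ is a metric, $\dB^2$ is jointly convex and $\M_y$ is convex. For the third, use $\nu(a)\nu(a)^\top\in\M_y$ with $a=(y,\dots,y)$, whose trace is at most $m$.

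(b) Let $h=y'-y$ and let $\g T_h$ represent the map $U\mapsto U(a_1+h,\dots,a_C+h)$. It is the $C$th Kronecker power of $\left(\begin{smallmatrix}1&h\\0&1\end{smallmatrix}\right)$, so $\|\g T_h-\g I\|\leq(1+|h|)^C-1\leq m|h|$. Let $\g N$ attain $\psi(\g M,y)$. By (a), $\sqrt{\trace\g N}\leq3\sqrt m$. Since $\g T_hP_{y'}=P_y$, the matrix $\g T_h^\top\g N\g T_h$ is in $\M_{y'}$, and its distance to $\g N$ is at most $\|\g N^{1/2}(\g T_h-\g I)\|_F\leq3m^{3/2}|h|$.

(c) Let $v=\bigoplus_S\bigotimes_{k\in S}f_k$ and $\rho_f=vv^*$. Then $\trace\rho_f=\prod_k(1+\|f_k\|^2)\leq m$ and $\g M_{\rho_f}(x)=\nu(a)\nu(a)^\top$ with $a=f(x)\in[-1,1]^C$. Obtain $a'$ from $a$ by replacing the entry $a_k$ nearest to $y$ by $y$. Then $P_y(a')=0$ and $\|\nu(a)-\nu(a')\|^2=(y-a_k)^2\prod_{l\neq k}(1+a_l^2)\leq m\,\ell(f,x,y)$.
\end{proof}

Minimizing $\hat\Psi_n$ over $\Rel$ is thus a convex problem. The next lemma, proved in Appendix~\ref{app:uniform}, gives it a fast and dimension-free rate.

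\begin{lemma}\label{lem:uniform}
Let $n\geq m$ and $e_n=(\log^3n+\log\frac1\delta)/n$. With probability at least $1-\delta$,
$$
\forall\rho\in\Rel,\qquad\Psi(\rho)\leq c\,\big(\hat\Psi_n(\rho)+m^3e_n\big).
$$
The same holds if $\psi$ is replaced by any function with values in $[0,2\sqrt m]$ that is $1$-Lipschitz for $\dB$ in its first argument.
\end{lemma}

The last sentence gives the first line of the table. Replace $\M_y$ by the nonconvex set of matrices $\nu(a)\nu(a)^\top$ with $a\in[-1,1]^C$ and $P_y(a)=0$. The resulting loss of $\rho_f$ lies between $\ell$ and $m\ell$, so empirical risk minimization over $\F$ has risk $\lesssim L^*+e_n$.

\section{CALIBRATION OF THE SURROGATE}
\label{sec:calibration}

To extract $C$ predictions from a matrix, we show that its surrogate loss cannot be small at $C+1$ separated points. The points may be clustered at many scales, so we first isolate one cluster on which to argue.

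\subsection{Selecting a Cluster}

Given distinct reals $y_0,\dots,y_C$, a scale $s>0$, a polynomial $Q$ and a nonempty $J\subseteq\{0,\dots,C\}$, define the divided difference and the weight
$$
Q[J]=\sum_{j\in J}\frac{Q(y_j)}{\prod_{l\in J\setminus\{j\}}(y_j-y_l)},\qquad
W(J)=\max_{j\in J}\prod_{l\notin J}\big(|y_j-y_l|+s\big).
$$
We call $J$ a {\em cluster} if $|y_j-y_l|\leq s$ for all $j,l\in J$.

\begin{lemma}\label{lem:cluster}
Let $Q$ be a polynomial of degree $C$ with coefficients in $\R^m$ and leading coefficient of norm one. There is a cluster $J$ such that, with $r=|J|-1$,
$$
\|Q[J]\|\geq4^{-C}W(J)\qquad\mbox{and}\qquad\forall j\in J,\quad\|Q(y_j+\im s)\|\leq32^Cs^r\|Q[J]\| .
$$
\end{lemma}
\begin{proof}
Let $R(I)=\|Q[I]\|/W(I)$, and let $J$ maximize $R$ among clusters. We claim that $R(I)\leq4^{|I|-1}R(J)$ for every nonempty $I$. This is clear for clusters. Otherwise the extreme points $y_u,y_v$ of $I$ are at distance $\Delta>s$. Then $W(I\setminus\{u\})$ and $W(I\setminus\{v\})$ are at most $2\Delta W(I)$, while
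$$
\|Q[I]\|=\big\|Q[I\setminus\{u\}]-Q[I\setminus\{v\}]\big\|/\Delta .
$$
The claim follows by induction on $|I|$. The full index set has $R=1$, which gives the first inequality.

Fix $j\in J$ and order the indices as $l_0=j,l_1,\dots,l_C$ by increasing distance of the points to $y_j$. Let $I_t=\{l_0,\dots,l_t\}$ and $\omega_u=|y_j-y_{l_u}|+s$. The triangle inequality gives $W(I_t)\leq2^C\prod_{u>t}\omega_u$. Newton's formula $Q(z)=\sum_tQ[I_t]\prod_{u<t}(z-y_{l_u})$ then yields
$$
\|Q(y_j+\im s)\|\leq8^CR(J)\sum_{t=0}^C\prod_{u\neq t}\omega_u\leq16^CR(J)\prod_{u\geq1}\omega_u ,
$$
because $\omega_0$ is the smallest of the $\omega_u$. As $J$ is a cluster, the last product is at most $(2s)^rW(J)$.
\end{proof}

\subsection{The Calibration Inequality}

\begin{lemma}\label{lem:calibration}
There is an absolute constant $b\geq1$ with the following property. Let $s\in(0,1]$ and let $y_0,\dots,y_C\in[-1,1]$ have gaps $\Delta_j=\min_{l\neq j}|y_j-y_l|\geq s^{3/2}$. Then, for every $\g M\succeq0$, there is an index $j$ with
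$$
\psi(\g M,y_j)>b^{-C}s^{C-1}\Delta_j .
$$
\end{lemma}
\begin{proof}
Assume that $\psi(\g M,y_j)\leq\kappa\Delta_j$ for all $j$. It suffices to prove $s^{C-1}\lesssim\kappa$.

Let $\g N_j\in\M_{y_j}$ attain $\psi(\g M,y_j)$. Let $\g N$ be the one with the smallest gap and $\lambda$ its functional. Then $\dB(\g N,\g N_j)\leq\varepsilon_j:=2\kappa\Delta_j$. With $\g A=\g N^{1/2}$, we can therefore write $\g N_j=\g A_j^\top\g A_j$, where
\begin{equation}\label{eq:factors}
\|\g A-\g A_j\|\leq\varepsilon_j,\qquad\g A_jP_{y_j}=0 .
\end{equation}
The polynomial $Q(y)=\g AP_y$ has a leading coefficient of norm $\sqrt{\lambda(1)}=1$. Let $J$ and $r$ be given by Lemma~\ref{lem:cluster}, and set $D=\|Q[J]\|$.

If $J=\{j\}$, then \eqref{eq:factors} gives $D\leq\varepsilon_j\|P_{y_j}\|\lesssim\kappa\Delta_j$. Since $W(J)\geq\Delta_js^{C-1}$, we are done. From now on $r\geq1$, so that $\Delta_j\leq s$ for $j\in J$. Fix $j\in J$ and let $u_S=\prod_{k\in S}(y_j-a_k)$, whose coefficient vector has norm at most $\sqrt m$.

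{\em Step 1: partial products.} Applying $\lambda$ to the sum of the squares of the real and imaginary parts of $P_{y_j+\im s}$ gives
$$
\|Q(y_j+\im s)\|^2=\lambda\Big(\prod_{k}\big((y_j-a_k)^2+s^2\big)\Big)=\sum_Ss^{2(C-|S|)}\|\g Au_S\|^2 .
$$
By Lemma~\ref{lem:cluster},
\begin{equation}\label{eq:partial}
\|\g Au_S\|\lesssim s^{r-t}D\qquad\mbox{whenever }|S|=C-t .
\end{equation}

{\em Step 2: a balanced factorization.} Let $|S|=C-t$ and split $[C]\setminus S$ into sets $T,T'$ of sizes $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$. The polynomials $U=u_{S\cup T}$ and $V=u_{S\cup T'}$ are multilinear and satisfy $UV=P_{y_j}u_S$. Since $\g N$ and $\g N_j$ are moment matrices,
$$
\inner{Q(y_j)}{\g Au_S}=\inner{\g AU}{\g AV},\qquad\inner{\g A_jU}{\g A_jV}=\inner{\g A_jP_{y_j}}{\g A_ju_S}=0 .
$$
We subtract the second identity from the first and use \eqref{eq:factors}. Each of $U$ and $V$ omits at most $\lceil t/2\rceil$ factors, so \eqref{eq:partial} gives
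\begin{equation}\label{eq:balanced}
|\inner{Q(y_j)}{\g Au_S}|\lesssim\varepsilon_j\big(\|\g AU\|+\|\g AV\|+\varepsilon_j\big)\lesssim\varepsilon_j\big(s^{r-\lceil t/2\rceil}D+\varepsilon_j\big).
\end{equation}

{\em Step 3: divided differences.} We have $Q(y)=\sum_S(y-y_j)^{C-|S|}\g Au_S$. The divided difference of $(y-y_j)^t$ over $J$ vanishes for $t<r$. For $t\geq r$, the mean value theorem bounds its absolute value by $\binom trs^{t-r}$. Summing \eqref{eq:balanced} over $S$ with these weights,
$$
|\inner{Q(y_j)}{Q[J]}|\lesssim\varepsilon_j\max_{t\geq r}\big(s^{\lfloor t/2\rfloor}D+s^{t-r}\varepsilon_j\big)\lesssim\kappa\Delta_j\big(s^{(r-1)/2}D+\kappa s\big).
$$
This holds for every $j\in J$. Moreover, $\prod_{l\in J\setminus\{j\}}|y_j-y_l|\geq\Delta_js^{3(r-1)/2}$. Expanding one factor of $D^2=\inner{Q[J]}{Q[J]}$ by the definition of $Q[J]$, we obtain
$$
D^2\lesssim\kappa s^{-3(r-1)/2}\big(s^{(r-1)/2}D+\kappa s\big)\leq\kappa s^{1-r}D+(\kappa s^{1-r})^2 .
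$$
Hence $D\lesssim\kappa s^{1-r}$. On the other hand, $D\geq4^{-C}W(J)\geq4^{-C}s^{C-r}$, and so $s^{C-1}\lesssim\kappa$.
\end{proof}

The gain over the algebraic method comes from Step~2. The Cauchy--Schwarz inequality alone would give $t$ in place of $\lceil t/2\rceil$ in \eqref{eq:balanced}, and the argument would then require gaps of order $s$.

\section{RISK BOUNDS FOR SWITCHING REGRESSION}
\label{sec:upper}

We now turn $\rho\in\Rel$ into $C$ functions $g_{\rho,s}$, given a scale $s\in(0,1]$. Let $\kappa=b^{-C}s^{C-1}$. At an input $x$, and for each grid point $y\in\{-1,-1+\frac1n,\dots,1\}$, compute a number $\tilde\psi_y$ that exceeds $\psi(\g M_\rho(x),y)$ by an amount in $[0,1/n]$. Form the closed interval with center $y$ and radius $s^{3/2}+\tilde\psi_y/\kappa$.

No $C+1$ of these intervals are pairwise disjoint, since their centers would contradict Lemma~\ref{lem:calibration}. Repeatedly select the smallest remaining right endpoint and discard the intervals that contain it. The selected intervals are pairwise disjoint, so this produces at most $C$ points, and every interval contains one of them. Clipped to $[-1,1]$, and repeated if necessary, these points define $g_{\rho,s}(x)$.

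\begin{theorem}\label{thm:uniform}
Let $n\geq m$. With probability at least $1-\delta$, for all $\rho\in\Rel$ and all $\eta\geq\hat\Psi_n(\rho)+e_n$, the choice $s=\min\{1,3b\eta^{1/(2C+1)}\}$ gives
$$
L(g_{\rho,s})\leq c\,\eta^{\frac3{2C+1}} .
$$
\end{theorem}
\begin{proof}
If $s=1$, the claim follows from $L\leq4$, so assume $s<1$. Any $y\in[-1,1]$ is within $1/n$ of a grid point. By Lemma~\ref{lem:basic}(b) and $\kappa\leq1$,
$$
\sqrt{\ell(g_{\rho,s},x,y)}\leq s^{3/2}+\frac1\kappa\left(\psi(\g M_\rho(x),y)+\frac{5m^{3/2}}n\right).
$$
Square and integrate. On the event of Lemma~\ref{lem:uniform}, this gives
$$
L(g_{\rho,s})\leq3s^3+c\,8^Cb^{2C}s^{2-2C}\eta .
$$
Since $\eta=(s/3b)^{2C+1}$, both terms are at most $cs^3$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an algorithm that, for every $C\geq2$, $n\geq3$, $\delta\in(0,1)$ and every distribution of $(X,Y)$, returns $C$ functions $\hat g$ such that, with probability at least $1-\delta$,
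$$
L(\hat g)\leq c\left(L^*+\frac{\log^3n+\log\frac1\delta}n\right)^{\frac3{2C+1}} .
$$
Training, and evaluating $\hat g$ at a point, take time polynomial in $n$, with a degree that does not depend on $C$ or $\H$.
\end{theorem}
\begin{proof}
If $m>n$, then $n^{-3/(2C+1)}\geq2^{-3/2}$ and the zero function suffices. Otherwise, Appendix~\ref{app:computation} finds in polynomial time $\hat\rho\in\Rel$ and a number $\eta_0$ with
$$
\hat\Psi_n(\hat\rho)\leq\eta_0\leq\inf_{\rho\in\Rel}\hat\Psi_n(\rho)+1/n ,
$$
and it also shows how to compute the $\tilde\psi_y$. We return $g_{\hat\rho,s}$, with $s$ as in Theorem~\ref{thm:uniform} for $\eta=\eta_0+e_n$.

Fix $f\in\F$ with $L(f)\leq L^*+1/n$. Its loss is at most $4$, so by Bernstein's inequality its empirical risk is at most $c(L^*+e_n)$ with probability $1-\delta$. Lemma~\ref{lem:basic}(c) then gives $\eta\leq cm(L^*+e_n)$. Since $m^{3/(2C+1)}\leq2^{3/2}$, Theorem~\ref{thm:uniform} concludes the proof, after halving $\delta$.
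\end{proof}

The algorithm does not need to know $L^*$. Note that this is not an excess risk bound: it is meant for problems on which some $C$-component model fits well.

\section{LOWER BOUNDS}
\label{sec:lower}

\subsection{Sparse Gaussian Pancakes}

Our hard instances are the parallel pancakes of \citet{DKS17}, with a sparse hidden direction as in \citet{DKKPP22}. Gauss--Hermite quadrature provides a random variable $\Theta$ with $C$ values $\theta_1,\dots,\theta_C$ whose first $2C-1$ moments are those of a standard Gaussian $G$. For $\tau\in(0,1)$, let $\xi=\sqrt{1-\tau^2}\,\Theta+\tau G$, with $G$ independent of $\Theta$.

Let $\mu_0$ be the standard Gaussian law on $\R^d$. For a unit vector $v$, let $\mu_v$ be the law of a vector distributed as $\xi$ along $v$ and, independently, as a standard Gaussian on $v^\perp$. Finally, let $q=\lceil\sqrt d\rceil$ and let $V$ be uniform over the vectors with $q$ nonzero entries, each equal to $\pm1/\sqrt q$.

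\begin{hypothesis}\label{hyp}
Fix $\beta\in(0,C)$ and let $\tau$ be any fixed negative power of $d$. No randomized polynomial-time algorithm can distinguish $\lceil d^\beta\rceil$ samples of $\mu_0$ from $\lceil d^\beta\rceil$ samples of $\mu_V$ with error probability tending to zero as $d\to\infty$.
\end{hypothesis}

The smoothing $\tau$ excludes the known lattice attacks, which need exponentially small noise \citep{Zadik22}. The next lemma proves the counterparts of the hypothesis for low-degree polynomials and for statistical queries. Its proof, in Appendix~\ref{app:pancakes}, follows standard lines \citep{DKKPP22,Brennan21}.

\begin{lemma}\label{lem:pancakes}
Let $\beta,\tau$ be as in Hypothesis~\ref{hyp}, $n=\lceil d^\beta\rceil$ and $0<\zeta<(C-\beta)/(2C)$.
\begin{itemize}
\item[(a)] Uniformly over polynomials of degree at most $d^\zeta$ in the $n$ samples with unit variance under $\mu_0$, the expectations in the two cases differ by $o(1)$.
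\item[(b)] For large $d$ and every $\phi:\R^d\to[-1,1]$, we have $\Pr_V\big(|\E_{\mu_V}\phi-\E_{\mu_0}\phi|>n^{-1/2}\big)\leq2^{-d^\zeta}$.
\end{itemize}
\end{lemma}

Such bounds are the usual evidence for average-case hardness, but they do not imply it \citep[see][]{Jia26}. Hypothesis~\ref{hyp} remains an assumption.

\subsection{The Limit on the Exponent}

Fix $C\geq2$, $p\in(0,\infty]$, $\Lambda\in(0,1]$, an integer $C'$ and an arbitrarily large $A>0$. Consider the linear kernel on the unit ball of $\R^d$, with $d\leq n$. We say that a learner {\em achieves the exponent $a$} if, for all large $n$ and all distributions with $|Y|\leq1/2$ and $L^*\leq n^{-A}$, it returns with probability at least $2/3$ a collection $g$ of $C'$ arbitrary functions with $L(g)\leq n^{-a}$.

A polynomial-time learner receives $n$ examples and must return functions that can be evaluated in polynomial time. A statistical query learner instead asks adaptively for expectations of $[-1,1]$-valued functions of $(X,Y)$, and receives each with an adversarial error of at most $n^{-1/2}$.

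\begin{theorem}\label{thm:lower}
Let $a>3/(2C)$.
\begin{itemize}
\item[(a)] Under Hypothesis~\ref{hyp}, no polynomial-time learner achieves the exponent $a$.
\item[(b)] Unconditionally, there is $\zeta'>0$ such that no statistical query learner making at most $2^{n^{\zeta'}}$ queries achieves the exponent $a$.
\end{itemize}
\end{theorem}
\begin{proof}
We use one coordinate of the sample as the output, as \citet{Kelner24} and \citet{Buhai24} do for sparse linear regression. Choose $\beta\in(1,C)$ with $a\beta>3/2$, and set
$$
n=\lceil d^\beta\rceil,\qquad\tau=d^{-AC},\qquad\gamma=\frac{\gamma_0}{\sqrt{dq}},\qquad\gamma_0=\frac{\Lambda C^{-1/p}}{4\max_k\sqrt{1+\theta_k^2}} .
$$
Then $\gamma^2$ is of order $d^{-3/2}$, so $n^{-a}=o(\gamma^2)$.

Fix $i\in[d]$. For $z\in\R^d$, obtain $x(z)$ by replacing $z_i$ by $1$ and dividing the vector by $2\sqrt d$. Map $z$ to the example $(x(z),\gamma z_i)$ if $\|z\|^2\leq2d$, and to $(0,0)$ otherwise. The input is always in the unit ball and the output in $[-1/2,1/2]$.

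Suppose that $z$ is drawn from $\mu_v$, for a value $v$ of $V$ with $v_i\neq0$. Obtain $w_k$ from $-v$ by replacing its $i$th entry by $\sqrt{1-\tau^2}\,\theta_k$ and multiplying the vector by $2\gamma\sqrt d/v_i$. Then $\|w_k\|\leq2\gamma_0\sqrt{1+\theta_k^2}\leq\Lambda C^{-1/p}$, so $(w_k)_k\in\F$. Furthermore,
$$
\gamma z_i-\inner{w_k}{x(z)}=\frac\gamma{v_i}\Big(\inner vz-\sqrt{1-\tau^2}\,\theta_k\Big),
$$
and the example $(0,0)$ has zero loss. Hence $L^*\leq\gamma^2q\tau^2\leq n^{-A}$.

For a collection $g$ of $C'$ functions, define the event
$$
E_g=\left\{z:\|z\|^2\leq2d,\ \min_k|\gamma z_i-g_k(x(z))|\leq\frac\gamma{4C'}\right\}.
$$
Under $\mu_0$, the coordinate $z_i$ is independent of $x(z)$, so $\mu_0(E_g)\leq1/(2\sqrt{2\pi})<1/4$. Under $\mu_v$, the event $\|z\|^2>2d$ has probability $o(1)$, so Markov's inequality gives
\begin{equation}\label{eq:success}
L(g)\leq n^{-a}\quad\Longrightarrow\quad\mu_v(E_g)\geq1-o(1).
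\end{equation}

(a) Take $2n$ samples. For each $i\in[d]$, run the learner on the images of the first $n$ and compute the frequency of $E_g$ on the others. Any computation that exceeds its time bound is stopped and returns zero. Repeat this $\lceil\log d\rceil$ times with fresh samples, and answer $\mu_V$ if some frequency exceeds $1/2$. Under $\mu_0$, Hoeffding's inequality bounds the error probability by $d\lceil\log d\rceil e^{-n/8}$. Under $\mu_v$, take $i$ in the support of $v$. With probability $1-o(1)$ one repetition succeeds, and \eqref{eq:success} then makes its frequency exceed $1/2$ with probability $1-o(1)$. The test runs in polynomial time with $d^{\beta+o(1)}$ samples, contradicting Hypothesis~\ref{hyp}.

(b) Take $i=1$, $\zeta$ as in Lemma~\ref{lem:pancakes} and $\zeta'=\zeta/(2C)$. Fix the randomness of the learner and answer every query by its value under $\mu_0$. This determines the queries and the output $g$. Apply Lemma~\ref{lem:pancakes}(b) to the queries and to the indicator of $E_g$. Given $V_1\neq0$, all these expectations change by at most $n^{-1/2}$ under $\mu_V$, except with probability $d(2^{n^{\zeta'}}+1)2^{-d^\zeta}=o(1)$. By averaging, there is $v$ with $v_1\neq0$ for which, with probability $1-o(1)$ over the learner, the answers are valid and $\mu_v(E_g)\leq1/2$. By \eqref{eq:success}, the learner then fails.
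\end{proof}

Two variants clarify where the exponent comes from. With a dense direction, $q=d$, which is the more classical form of the hypothesis, $\gamma$ is of order $1/d$ and the same proof excludes $a>2/C$. The decay of the exponent with $C$ therefore does not depend on sparsity.

Next, suppose that the inputs are bounded in $\ell_\infty$ and the weight vectors in $\ell_1$. Truncate at $\|z\|_\infty\leq\log d$, divide by $\log d$ instead of $2\sqrt d$, and take $\gamma$ of order $1/(q\log d)$. The proof now excludes $a>1/C$, the exponent of the algebraic method. The improvement in Theorem~\ref{thm:main} thus relies on the Hilbert norm.

\section{CONCLUSIONS}

Kernel switching regression admits a convex surrogate that can be minimized in polynomial time and yields the exponent $3/(2C+1)$ for every distribution. Under Hypothesis~\ref{hyp}, no efficient learner exceeds $3/(2C)$. Sparsity-inducing regularization can thus remove $C$ from the statistical bounds, but not from the rate of efficient algorithms.

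Two questions are left open. The first is to close the gap between these exponents, which enters our proof through the rounding of $t/2$ in \eqref{eq:balanced}. The second is the best dependence on $L^*$ when $n$ is much larger than $1/L^*$, a regime that Theorem~\ref{thm:lower} does not address.

\appendix

\section{PROOF OF LEMMA~\ref{lem:uniform}}
\label{app:uniform}

We bound a covering number by counting the steps of an iterative procedure, as in \citet{Zhang02}, using entropy projections of matrices \citep{Tsuda05}. Write $\psi_\rho(x,y)=\psi(\g M_\rho(x),y)$.

{\em An entropy inequality.} Fix $2n$ examples $(x_i,y_i)$. Compress $\rho$ to the span of the ranges of the $\Phi(x_i)$, and put the missing trace on one extra orthogonal direction. This leaves the matrices $\g M_\rho(x_i)$ unchanged. We may thus work in the set $\K_0$ of positive semidefinite matrices of trace $m$ and of a fixed size at most $2nm+1$.

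Let $H(\rho)=-\trace(\pi\log\pi)$ with $\pi=\rho/m$, so that $0\leq H\leq\log(2nm+1)$. Expanding in the eigenbases of two trace-one matrices $\pi,\pi'\succeq0$, the scalar inequality $u\log(u/v)-u+v\geq(\sqrt u-\sqrt v)^2$ gives
$$
\mathrm{KL}(\pi,\pi'):=\trace\pi(\log\pi-\log\pi')\geq\|\sqrt\pi-\sqrt{\pi'}\|_F^2 .
$$
Let $\rho'$ maximize $H$ on a compact convex set containing $\rho$, and let $\pi'=\rho'/m$ and $\bar\pi=(\pi+\pi')/2$. Then
\begin{align}
H(\rho')-H(\rho)&\geq2H(m\bar\pi)-H(\rho)-H(\rho')=\mathrm{KL}(\pi,\bar\pi)+\mathrm{KL}(\pi',\bar\pi)\nonumber\\
&\geq\frac{\|\sqrt\rho-\sqrt{\rho'}\|_F^2}{2m}\geq\frac1{2m}\max_i\dB\big(\g M_\rho(x_i),\g M_{\rho'}(x_i)\big)^2.\label{eq:entropy}
\end{align}
The last step uses the factors $\sqrt\rho\,\Phi(x_i)$ and $\sqrt{\rho'}\,\Phi(x_i)$.

{\em Covering.} Let $\sqrt m/(2n)\leq\varepsilon\leq\sqrt m$. A volume argument on square roots gives an $\varepsilon/3$-net for $\dB$ of $\{\g M\succeq0:\trace\g M\leq m\}$ with at most $(14n)^{m^2}$ elements.

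Given a target $\rho\in\K_0$, let $\rho_t$ be the unique maximizer of $H$ on $\K_t$, starting from $t=0$. Stop if $\dB(\g M_{\rho_t}(x_i),\g M_\rho(x_i))\leq\varepsilon$ for all $i$. Otherwise, pick a violating index $i$ and a net element $\g B$ within $\varepsilon/3$ of $\g M_\rho(x_i)$, and set
$$
\K_{t+1}=\{\sigma\in\K_t:\dB(\g M_\sigma(x_i),\g B)\leq\varepsilon/3\}.
$$
This set is compact and convex, and contains $\rho$. The predictions of $\rho_t$ and $\rho_{t+1}$ at $x_i$ are at least $\varepsilon/3$ apart, so by \eqref{eq:entropy} the entropy drops by at least $\varepsilon^2/(18m)$. The procedure therefore stops within $18m\varepsilon^{-2}\log(2nm+1)$ steps. Its result is determined by the sequence of pairs $(i,\g B)$. Since $\psi$ is $1$-Lipschitz and $m\leq n$, the functions $\psi_\rho$ have an $\varepsilon$-cover in the maximum norm on any $2n$ examples with at most $\Gamma$ elements, where
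$$
\log\Gamma=c\,m^3\varepsilon^{-2}\log^2n .
$$

{\em One scale.} We use the usual symmetrization for relative margin bounds \citep{Bartlett98}. Let $\Pr_n$ denote empirical frequency and let $u\geq8/n$. Suppose that some $\rho$ satisfies
\begin{equation}\label{eq:bad}
\Pr(\psi_\rho>3\varepsilon)>4\Pr\nolimits_n(\psi_\rho>\varepsilon)+u .
\end{equation}
By Chebyshev's inequality, with probability at least $1/2$ the frequency of $\{\psi_\rho>3\varepsilon\}$ in a second sample of size $n$ is at least half its probability. In that case, take a cover element for $\rho$ on the double sample, and let $N$ and $N'$ count the points of the first and second samples where it exceeds $2\varepsilon$. Then $N'>2N+nu/2$, so $N'-N>(N+N')/3$ and $N+N'>nu/2$. For a fixed cover element and random swaps between the two samples, Hoeffding's inequality bounds the probability of this by $e^{-nu/36}$. Hence \eqref{eq:bad} occurs for some $\rho$ with probability at most $2\Gamma e^{-nu/36}$.

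{\em All scales.} Apply this with $\varepsilon_l=2^{-l}\sqrt m$ and failure probability $2^{-l-1}\delta$, for $0\leq l\leq\lceil\log_2n\rceil$. The corresponding values $u_l$ satisfy $\sum_l\varepsilon_l^2u_l\leq cm^3e_n$. For $t\in[0,2\sqrt m]$,
$$
t^2\leq\frac{9m}{n^2}+36\sum_l\varepsilon_l^2\,1_{t>3\varepsilon_l}\qquad\mbox{and}\qquad\sum_l\varepsilon_l^2\,1_{t>\varepsilon_l}\leq\frac43t^2 .
$$
With $t=\psi_\rho$, take the expectation of the first inequality and the empirical mean of the second. This gives $\Psi(\rho)\leq192\hat\Psi_n(\rho)+cm^3e_n$ for all $\rho$.

\section{SOLVING THE CONVEX PROGRAMS}
\label{app:computation}

Compressing $\rho$ to the span of the ranges of the $\Phi(X_i)$ preserves $\hat\Psi_n$ and does not increase the trace. This span has dimension at most $nm$. An orthonormal basis of it, and the coordinates of the projection of $\Phi(x)$ onto it, are obtained from the numbers $K(X_i,X_j)^t$ and $K(X_i,x)^t$ for $0\leq t\leq C$.

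By the proof of Lemma~\ref{lem:basic}(b), $\M_y=\g T_y^\top\M_0\g T_y$. We therefore minimize the explicit convex function
$$
\frac1n\sum_{i=1}^n\dB\big(\g M_\rho(X_i),\g T_{Y_i}^\top\g N_i\g T_{Y_i}\big)^2
$$
over compressed $\rho\in\Rel$ and $\g N_i\in\M_0$. Nearest points in $\M_y$ have trace at most $9m$ and $\|\g T_{-y}\|\leq m$, so we may add the constraints $\trace\g N_i\leq9m^3$.

The set $\M_0$ is the intersection of the positive semidefinite cone with an affine space: $N_{\emptyset,\emptyset}=1$, the entry $N_{S,T}$ depends only on $(S\cup T,S\cap T)$, and it vanishes when $S\cup T=[C]$. Within this affine space, $\M_0$ contains the unit Frobenius ball around the diagonal matrix with a zero at $[C]$ and ones elsewhere. The set of feasible $\rho$ similarly contains a ball around a multiple of the identity.

The feasible set thus lies between explicit balls whose radii have a ratio polynomial in $n$ and $m$, and the objective is polynomially bounded on it. The ellipsoid method \citep{GLS88} reaches accuracy $1/n^2$ in time polynomial in $n$ and $m$, and $m\leq n$. The value attained is $\eta_0$. The same method, with $\rho$ fixed and a single matrix $\g N$, gives $\tilde\psi_y^2$.

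\section{PROOF OF LEMMA~\ref{lem:pancakes}}
\label{app:pancakes}

Let $h_j$ be the orthonormal Hermite polynomials and $\alpha_j=\E h_j(\xi)=(1-\tau^2)^{j/2}\E h_j(\Theta)$. Then $\alpha_0=1$ and $\alpha_j=0$ for $0<j<2C$. Cram\'er's inequality $|h_j(t)|\leq2e^{t^2/4}$ gives $\alpha_j^2\leq B(1-\tau^2)^j$, with $B\geq1$ depending only on $C$. The density of $\mu_v$ with respect to $\mu_0$ is $D_v=\sum_j\alpha_jh_j(\inner v\cdot)$. In $L^2(\mu_0)$, the inner product of $h_j(\inner v\cdot)$ and $h_l(\inner{v'}\cdot)$ is $1_{j=l}\inner v{v'}^j$.

Let $R=\inner V{V'}$, where $V'$ is an independent copy of $V$. Then $qR$ is a sum of $N$ independent signs, where $N\leq q$ is hypergeometric with mean $q^2/d\geq1$. The factorial moments of $N$ are at most those of a Poisson variable with the same mean, so $\E N^t\leq(q^2/d+t)^t\leq(2tq^2/d)^t$. Khintchine's and Hoeffding's inequalities give, for integers $t\geq1$,
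\begin{equation}\label{eq:overlap}
\E|R|^t\leq(2t/\sqrt d)^t,\qquad\Pr(|R|>1/2)\leq2e^{-q/8}.
\end{equation}

(a) Let $k=\lfloor d^\zeta\rfloor$. The square of the largest difference is the squared norm of the projection of $\E_VD_V^{\otimes n}-1$ on polynomials of degree at most $k$, which equals
$$
\sum_{t=1}^k\E R^t\sum_{j_1+\dots+j_n=t}\ \prod_{i=1}^n\alpha_{j_i}^2 .
$$
A nonzero product has at most $t/(2C)$ nonzero indices, so the inner sum is at most $2^t(nB)^{t/(2C)}$. By \eqref{eq:overlap}, the total is at most $\sum_{t\geq1}\big(4k(nB)^{1/(2C)}/\sqrt d\big)^t=o(1)$.

(b) Let $\chi=\inner{D_V-1}{D_{V'}-1}=\sum_{j\geq2C}\alpha_j^2R^j$. Then $|\chi|\leq2B|R|^{2C}+B\tau^{-2}1_{|R|>1/2}$. For $t=2\lceil d^\zeta\rceil$ and large $d$, \eqref{eq:overlap} and $\zeta<1/2$ give
$$
(\E\chi^t)^{1/t}\leq2B(4Ct/\sqrt d)^{2C}+2B\tau^{-2}e^{-q/(8t)}\leq\frac1{4n}.
$$
By the Cauchy--Schwarz inequality in $L^2(\mu_0^{\otimes t})$,
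$$
\E_V\inner{D_V-1}\phi^t=\inner{\E_V(D_V-1)^{\otimes t}}{\phi^{\otimes t}}\leq(\E\chi^t)^{1/2}\leq(4n)^{-t/2}.
$$
Since $t$ is even, Markov's inequality bounds the required probability by $2^{-t}$.

\begin{thebibliography}{99}\small

\bibitem[Arpino and Venkataramanan(2023)]{Arpino23}
G.~Arpino and R.~Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118, 2023.

\bibitem[arXiv:2612.50967(2026)]{MLR26}
Learning mixtures of linear regressions in polynomial time. Preprint, arXiv:2612.50967.

\bibitem[Barak and Moitra(2016)]{Barak16}
B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In {\em COLT}, 2016.

\bibitem[Bartlett(1998)]{Bartlett98}
P.~L. Bartlett. The sample complexity of pattern classification with neural networks. {\em IEEE Transactions on Information Theory}, 44(2), 1998.

\bibitem[Bhatia et~al.(2019)]{Bhatia19}
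R.~Bhatia, T.~Jain, and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. {\em Expositiones Mathematicae}, 37(2), 2019.

\bibitem[Brennan and Bresler(2020)]{Brennan20}
M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. In {\em COLT}, 2020.

\bibitem[Brennan et~al.(2021)]{Brennan21}
M.~Brennan, G.~Bresler, S.~Hopkins, J.~Li, and T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In {\em COLT}, 2021.

\bibitem[Buhai et~al.(2024)]{Buhai24}
R.-D. Buhai, J.~Ding, and S.~Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. In {\em COLT}, 2024.

\bibitem[Chen et~al.(2020)]{Chen20}
S.~Chen, J.~Li, and Z.~Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. In {\em STOC}, 2020.

\bibitem[Chen et~al.(2014)]{Chen14}
Y.~Chen, X.~Yi, and C.~Caramanis. A convex formulation for mixed regression with two components: minimax optimal rates. In {\em COLT}, 2014.

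\bibitem[Diakonikolas and Kane(2020)]{DK20}
I.~Diakonikolas and D.~M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. In {\em FOCS}, 2020.

\bibitem[Diakonikolas et~al.(2017)]{DKS17}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In {\em FOCS}, 2017.

\bibitem[Diakonikolas et~al.(2022)]{DKKPP22}
I.~Diakonikolas, D.~M. Kane, S.~Karmalkar, A.~Pensia, and T.~Pittas. Robust sparse mean estimation via sum of squares. In {\em COLT}, 2022.

\bibitem[Ghosh and Mazumdar(2024)]{Ghosh24}
A.~Ghosh and A.~Mazumdar. Agnostic learning of mixed linear regressions with EM and AM algorithms. arXiv:2406.01149, 2024.

\bibitem[Ghosh et~al.(2022)]{Ghosh22}
A.~Ghosh, A.~Mazumdar, S.~Pal, and R.~Sen. On learning mixture of linear regressions in the non-realizable setting. arXiv:2205.13166, 2022.

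\bibitem[Gr\"otschel et~al.(1988)]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Jia and Vijayaraghavan(2026)]{Jia26}
H.~Jia and A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

\bibitem[Kelner et~al.(2024)]{Kelner24}
J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In {\em COLT}, 2024.

\bibitem[Lasserre(2001)]{Lasserre01}
J.~B. Lasserre. Global optimization with polynomials and the problem of moments. {\em SIAM Journal on Optimization}, 11(3), 2001.

\bibitem[Lauer(2016)]{Lauer16}
F.~Lauer. On the complexity of switching linear regression. {\em Automatica}, 74, 2016.

\bibitem[Lauer(2019)]{Lauer19}
F.~Lauer. Risk bounds for learning multiple components with permutation-invariant losses. arXiv:1904.07594, 2019.

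\bibitem[Muzellec et~al.(2021)]{Muzellec21}
B.~Muzellec, F.~Bach, and A.~Rudi. Learning PSD-valued functions using kernel sums-of-squares. Preprint, 2021.

\bibitem[Ozay et~al.(2015)]{Ozay15}
N.~Ozay, C.~Lagoa, and M.~Sznaier. Set membership identification of switched linear systems with known number of subsystems. {\em Automatica}, 51, 2015.

\bibitem[Srebro et~al.(2010)]{Srebro10}
N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In {\em NIPS}, 2010.

\bibitem[Tsuda et~al.(2005)]{Tsuda05}
K.~Tsuda, G.~R\"atsch, and M.~K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. {\em Journal of Machine Learning Research}, 6, 2005.

\bibitem[Vidal et~al.(2003)]{Vidal03}
R.~Vidal, S.~Soatto, Y.~Ma, and S.~Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. In {\em IEEE CDC}, 2003.

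\bibitem[Yi et~al.(2014)]{Yi14}
X.~Yi, C.~Caramanis, and S.~Sanghavi. Alternating minimization for mixed linear regression. In {\em ICML}, 2014.

\bibitem[Zadik et~al.(2022)]{Zadik22}
I.~Zadik, M.~J. Song, A.~S. Wein, and J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. In {\em COLT}, 2022.

\bibitem[Zhang(2002)]{Zhang02}
T.~Zhang. Covering number bounds of certain regularized linear function classes. {\em Journal of Machine Learning Research}, 2, 2002.

\end{thebibliography}
\end{document}
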